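# Undecidable Convergence in Dual Dynamic Programming, with Consequences for Exact Risk-Sensitive Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual dynamic programming updates a matrix of visit distributions in place of a value function. We show that, in exact arithmetic and with tied optimal actions allowed, it is undecidable whether these matrices converge, and also whether value iteration reaches its fixed point in finitely many steps. Both results hold for one fixed finite transition model with two actions and no function approximation. The same construction shows that three optimal values cannot be compared exactly with a rational threshold. One is the termination probability of a one-counter Markov decision process. The others, for finite episodic processes with rewards in $\{-1,0,1\}$, are the conditional value-at-risk of the total reward and the expectation of any fixed piecewise affine utility that is not affine.

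## 1 Introduction

Dynamic programming (DP) in a finite Markov decision process (MDP) is usually regarded as a tame computation, since it only averages and maximizes. The dual approach of Wang, Lizotte, Bowling and Schuurmans [1, 2] makes this explicit by keeping every iterate a matrix of probability distributions. They show that the tabular max-policy update converges in a pseudo-norm that sees only the represented values. They also observe that normalization rules out divergence under approximation, and they ask whether the approximate updates always converge. Behind these results lies a more basic question: how much does normalization restrict what a max update can do?

In this paper we show that the update can simulate a universal computer, with exact control of the values it produces. This has three main consequences.

- It is undecidable whether the tabular dual iterates converge entrywise, and whether value iteration terminates exactly (Theorem 1). The instances have tied optimal actions, as they must for the first question.
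- The dual matrix describes the process at a geometric random time. If that time is revealed to the controller in advance, the sign of the optimal value is undecidable (Theorem 2).
- For finite episodic MDPs with rewards in $\{-1,0,1\}$ and a fixed piecewise affine utility of the total reward, the exact threshold problem is decidable if and only if the utility is affine (Theorem 3). The threshold problems for conditional value-at-risk and for termination of one-counter MDPs are also undecidable (Corollary 1, Theorem 4).

A short separate example answers the question of [1] about approximation in the negative, for uniform weights (Proposition 2).

Greedy policies have long been known not to settle in some examples [3], and computing the action chosen after a number of iterations given in binary is EXPTIME-complete [4]. Varonka and Watanabe [5] ask whether value iteration reaches a given vector. They prove decidability in dimension two, for targets other than the fixed point, and for starting points comparable with the target. Theorem 1 settles the general case that they leave open. One-counter MDPs were studied in [6], and their termination values can be approximated [7]. For the exact threshold problem, the strongest earlier result we know is that of Piribauer and Baier [8]. They prove that this problem, and those for total reward probabilities and conditional value-at-risk, are at least as hard as the Positivity problem for linear recurrences, whose decidability is itself open. Undecidability was known for richer models, with partial observation [9] or general recursion [10].

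Two ingredients of our proof are standard. Piecewise linear maps can simulate machines [11, 12], and negative coefficients can be removed by adding a common offset [13, 4]. However, the offset accumulates a record of the whole computation, so the resulting values cannot be compared with any known number. The new step is to make the simulated machine cancel its own offset in advance (Lemma 4).

## 2 Preliminaries

An MDP has finite sets of states $S$ and actions $A$, an $|S||A|\times|S|$ transition matrix $P$, a reward vector $\mathbf r$ and a discount factor $\gamma\in(0,1)$. In decision problems all data are rational and arithmetic is exact. As in [1], a stationary policy is written as an $|S|\times|S||A|$ matrix $\Pi$, so that $P\Pi$ is a transition matrix on state-action pairs.

Value iteration is the recursion $\mathbf q_{t+1}=\mathbf r+\gamma P\Pi_t\mathbf q_t$, where $\Pi_t$ selects in each state the first action that maximizes $\mathbf q_t$. Its iterates converge to the optimal values $\mathbf q_*$ [14]. We also use the operator without rewards or discounting,

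$$(\mathcal B\mathbf f)_{(s)}=\max_a P_{(sa,:)}\mathbf f,\qquad \mathbf f\in\mathbb R^S .$$

By backward induction, $(\mathcal B^t\mathbf f)_{(s)}$ is the largest expectation of $\mathbf f_{(s_t)}$ that a history-dependent policy can achieve from $s_0=s$. We write $[\cdot]_+$ for the componentwise positive part.

A *two-counter machine* has two nonnegative integer counters and three kinds of instruction: increment a counter; branch on whether a counter is zero, decrementing it if it is not; and halt. There is a two-counter machine for which it is undecidable, given the initial counter values, whether it halts [15]. We fix such a machine and call its initial counter values the *input*.

## 3 Dual Representations

In the primal, a policy is represented by its values. In the dual, it is represented by the row-stochastic matrix $H_\Pi=(1-\gamma)(I-\gamma P\Pi)^{-1}$. The dual max-policy update of [1, 2] is

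$$H_{t+1}=\mathcal MH_t=(1-\gamma)I+\gamma P\Pi_tH_t, \tag{1}$$

where $\Pi_t$ is greedy for $H_t\mathbf r$. Multiplying by $\mathbf r$ shows that $\mathbf q_t=H_t\mathbf r/(1-\gamma)$ follows value iteration. Hence $H_t\mathbf r$ always converges, which is the pseudo-norm convergence proved in [1]. The matrix holds more information, because it records the greedy choices however small the differences that caused them.

**Lemma 1** *The matrices $H_t$ converge entrywise if and only if $P\Pi_t$ is eventually constant.*

*Proof:* If $P\Pi_t$ is eventually constant, then (1) is eventually a fixed affine contraction. Conversely, suppose $H_t\to H$. For any $\Pi$ that occurs infinitely often, passing to the limit in (1) gives $H=H_\Pi$. This matrix determines $P\Pi$ by inversion, and there are only finitely many deterministic policies. ∎

## 4 DP algorithms and undecidability

We first put the machine into a form in which the time of each branch is known in advance, and simulate it with signed weights. We then replace the signed weights by probabilities.

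### 4.1 Simulation with signed weights

A *sweeping machine* has a finite set $Q$ of control states, integers $k_j\ge0$ for $j\in Q$, and maps $\delta_0:Q\to Q$ and $\delta_1:Q\to Q\cup\{\mathrm{halt}\}$. We require $k_j\ge1$ whenever $\delta_1(j)\ne\mathrm{halt}$. A configuration $(j,n,n')$ has $n\ge1$ marks left to read and $n'\ge0$ marks written. One *tick* performs

$$(j,n,n')\mapsto\begin{cases}(\delta_0(j),\,n-1,\,n'+k_j)&\text{if }n>1,\\ (\delta_1(j),\,n'+k_j,\,0)&\text{if }n=1.\end{cases}$$

The second case ends a *sweep*, and stops the machine if $\delta_1(j)=\mathrm{halt}$. A sweep that begins at $(j,n,0)$ lasts exactly $n$ ticks.

**Lemma 2** *There is a fixed sweeping machine, with an initial configuration computable from the input, that halts exactly when the two-counter machine does. All its sweeps last at least five ticks.*

*Proof:* We use Minsky's prime encoding [15], representing counters $(c_1,c_2)$ at the start of a sweep by $n=5\cdot2^{c_1}3^{c_2}$. Let $p\in\{2,3\}$.

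A single state with $\delta_0(j)=j$ and $k_j=p$ multiplies $n$ by $p$ in one sweep. A $\delta_0$-cycle $j_1,\dots,j_p$ with all $k_j=1$, entered at $j_1$, copies $n$. Its last tick occurs in $j_p$ exactly when $p$ divides $n$, so $\delta_1$ can branch on whether the counter is zero. A second cycle, with $k_{j_p}=1$ and all other $k_j=0$, divides by $p$. It is entered only when $p$ divides $n$, so its other exits are unused and can be set to halt. The halt instruction is a state with $\delta_0(j)=j$ and $\delta_1(j)=\mathrm{halt}$. ∎

Next we build a network with $N=16|Q|+1$ units. For each $j\in Q$ it has four blocks $X_j,Y_j,Z_j^0,Z_j^1$ of four units each. The remaining unit $b$ is the *alarm*. Put $K=8N$ and let $L\ge K$ be a rational parameter. Define

$$\mathrm{code}(n,n')=\big(1,\;2^{1-n},\;2^{-n'},\;L^{-3n'}\big)$$

and the linear maps

$$F_j^0\mathbf y=(y_1,\;2y_2,\;2^{-k_j}y_3,\;L^{-3k_j}y_4),\qquad F_j^1\mathbf y=(y_1,\;2^{1-k_j}y_3,\;y_1,\;y_1).$$

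These satisfy

$$F_j^0\,\mathrm{code}(n,n')=\mathrm{code}(n-1,n'+k_j),\qquad F_j^1\,\mathrm{code}(1,n')=\mathrm{code}(n'+k_j,0). \tag{2}$$

The fourth coordinate has no effect on the control flow. It will be used to cancel the offset.

All units are updated simultaneously by

$$\begin{aligned}
Y_j&\leftarrow X_j, & b&\leftarrow\Big[\sum_j(2X_{j,2}-X_{j,1})\Big]_+,\\
Z_j^0&\leftarrow[Y_j-b\mathbf 1]_+, & Z_j^1&\leftarrow\Big[Y_j-\Big(\sum_iY_{i,1}-b\Big)\mathbf 1\Big]_+,\\
X_i&\leftarrow\sum_{(j,\sigma):\,\delta_\sigma(j)=i}F_j^\sigma Z_j^\sigma .
\end{aligned}$$

The linear rules have nonnegative coefficients. On nonnegative vectors the whole update therefore has the form

$$\mathbf x_{t+1}=[W\mathbf x_t]_+ ,$$

where $W$ is rational, has entries in $[-1,2]$, and does not depend on the input. For the initial configuration $(j,n,0)$, let $\mathbf x_0$ hold $\mathrm{code}(n,0)$ in $X_j$ and zero elsewhere.

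**Lemma 3** *Let $(j,n,n')$ be the configuration before tick $\tau=0,1,\dots$, and let $\sigma=1$ if $n=1$ and $\sigma=0$ otherwise. At times $3\tau$, $3\tau+1$ and $3\tau+2$ the only nonzero block is $X_j$, $Y_j$ and $Z_j^\sigma$ respectively, and it holds $\mathrm{code}(n,n')$. The alarm equals $\sigma$ at time $3\tau+1$ and zero at the other two times. If the machine halts after $T/3$ ticks, then $\mathbf x_t=0$ for $t\ge T$.*

*Proof:* We use induction on $\tau$. At time $3\tau$ the input to the alarm is

$$(W\mathbf x_{3\tau})_{(b)}=2^{2-n}-1, \tag{3}$$

which is $1$ for $n=1$ and nonpositive otherwise. At time $3\tau+1$ we have $\sum_iY_{i,1}=1$, and all units lie in $[0,1]$. The rule for each $Z_i^\sigma$ then subtracts zero and copies $Y_i$, while the rule for $Z_i^{1-\sigma}$ subtracts one and returns zero. By (2), the next update places the code of the next configuration in the correct block. If the machine halts, the active block feeds no other block. ∎

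Throughout, $T$ denotes the halting time in Lemma 3 when it exists.

### 4.2 Simulation with normalized weights

To obtain probabilities we will add a positive vector $\mathbf c$ to each row of $W$ and divide by $K$. This introduces a common offset, which is multiplied by $K$ and increased by $\mathbf c^\top\mathbf x_t$ at every step. For most initial values it grows exponentially. The next lemma identifies, in rational terms, an initial value for which a recursion of this kind stays bounded.

The idea is that the total activity outside the alarm is a linear function of the previous state, and is therefore easy to account for. The alarm is different, but the time at which it will next ring is known when a sweep begins. At that moment the network deposits an amount which grows to exactly the cost of the alarm by the time it rings.

**Lemma 4** *There are a rational vector $\mathbf c\in[2,6]^N$, independent of the input, and a sequence $\omega_t\in[-1,0]$ such that*

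$$\omega_{t+1}=L\,\omega_t+\mathbf c^\top\mathbf x_t\qquad(t\ge0). \tag{4}$$

*The number $\omega_0$ is rational and computable from the input. If the machine halts, then $\omega_t=0$ for $t\ge T$.*

*Proof:* Let $\mathbf e_b$ be the unit vector of the alarm and let $\mathbf h=\mathbf 1-\mathbf e_b$. Define $\boldsymbol\ell\in[0,3]^N$ as follows. It is $1$ on all $X$ and $Y$ units and $0$ on the alarm. On $Z_j^\sigma$ it consists of the column sums of $F_j^\sigma$, or of zeros if $\delta_\sigma(j)=\mathrm{halt}$. By Lemma 3, the first two updates of a tick move one block unchanged, and the third applies $F_j^\sigma$ or discards the block. Hence

$$\mathbf h^\top\mathbf x_{t+1}=\boldsymbol\ell^\top\mathbf x_t\qquad(t\ge0). \tag{5}$$

Let $\mathbf g$ equal $L^{1-3k_j}$ on the fourth unit of each $Z_j^1$ with $\delta_1(j)\ne\mathrm{halt}$, and zero elsewhere. For these $j$ we have $k_j\ge1$, so $\mathbf g\in[0,1]^N$. For a sweep of $n$ ticks that starts at network time $t_0$, set

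$$D_{t_0+i}=L^{\,i+1-3n}\quad(0\le i\le3n-2),\qquad D_{t_0+3n-1}=0 .$$

If the machine halts, set $D_t=0$ for $t\ge T$. Then $0\le D_t\le1/L$, and we claim that

$$D_{t+1}=LD_t+(\mathbf g-\mathbf e_b)^\top\mathbf x_t\qquad(t\ge0). \tag{6}$$

After halting both sides vanish. Within a sweep, write $t=t_0+i$.

- If $i<3n-2$, the alarm and all blocks $Z_j^1$ are zero, and $D_{t+1}=LD_t$.
- If $i=3n-2$, the alarm is $1$ and $D_t=1/L$, so both sides are zero.
- If $i=3n-1$, then $D_t=0$ and some $Z_j^1$ holds $\mathrm{code}(1,n')$. If the machine halts here, both sides are zero. Otherwise the right side is $L^{1-3(n'+k_j)}$. This is the first value of $D$ in the next sweep, which lasts $n'+k_j$ ticks.

This proves (6). Now put

$$\omega_t=-\frac6L\,\mathbf h^\top\mathbf x_t-2D_t,\qquad \mathbf c=6\mathbf h-\frac6L\boldsymbol\ell+2\mathbf e_b-2\mathbf g .$$

Equations (5) and (6) give (4). The alarm entry of $\mathbf c$ is $2$, and the other entries lie in $[4-18/L,\,6]$. Since $0\le\mathbf h^\top\mathbf x_t\le4$, we have $-26/L\le\omega_t\le0$. The stated ranges follow from $L\ge8\cdot17$. The last two assertions follow from the formula for $\omega_t$. ∎

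We can now define the transition model. Its states are the $N$ units, a reference state $0$, and two readout states $+$ and $-$. The actions are $0$ and $1$. Let $\boldsymbol\eta$ be the indicator vector of the first units of those blocks $Z_j^1$ with $\delta_1(j)=\mathrm{halt}$. Thus $\boldsymbol\eta^\top\mathbf x_t=1$ if the machine halts and $t=T-1$, and $\boldsymbol\eta^\top\mathbf x_t=0$ in all other cases. For each unit $i$ and each action $a$, set

$$\mathbf u_{i0}=0,\qquad \mathbf u_{i1}=W_{(i,:)}^\top,\qquad \mathbf u_{0a}=0,\qquad \mathbf u_{\pm a}=\pm\boldsymbol\eta .$$

From the pair $(sa)$, the process moves to unit $i$ with probability

$$P_{(sa,i)}=(\mathbf c+\mathbf u_{sa})_{(i)}/K,$$

and to state $0$ with the remaining probability. The numerators lie in $[1,8]$ and $K=8N$, so these are valid distributions. No transition enters $+$ or $-$. The matrix $P$ depends on $L$ but not on the input.

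The input is carried by the vector $\mathbf f\in[-1,1]^S$ that equals $\omega_0+(\mathbf x_0)_{(i)}$ at unit $i$ and $\omega_0$ at the other three states.

**Lemma 5** *Let $o_0=\omega_0$ and $o_{t+1}=Ko_t+\mathbf c^\top\mathbf x_t$. For all $t\ge0$, all units $i$ and all pairs $(sa)$,*

$$K^t(\mathcal B^t\mathbf f)_{(0)}=o_t,\qquad K^t(\mathcal B^t\mathbf f)_{(i)}=o_t+(\mathbf x_t)_{(i)}, \tag{7}$$

$$K^{t+1}P_{(sa,:)}\mathcal B^t\mathbf f=o_{t+1}+\mathbf u_{sa}^\top\mathbf x_t . \tag{8}$$

*Proof:* Equation (7) holds at $t=0$. If it holds at $t$, then row normalization gives

$$K^tP_{(sa,:)}\mathcal B^t\mathbf f=o_t+(\mathbf c+\mathbf u_{sa})^\top\mathbf x_t/K,$$

which is (8). Maximizing the right side of (8) over actions gives $o_{t+1}$ at state $0$ and $o_{t+1}+[(W\mathbf x_t)_{(i)}]_+$ at unit $i$. This is (7) at $t+1$. ∎

### 4.3 Max-policy convergence

When $L=K$, the offset $o_t$ is the sequence $\omega_t$, and it vanishes when the machine halts. This lets us treat the primal and dual updates together.

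**Theorem 1** *There is a fixed rational transition matrix $P$ with two actions such that, for every rational $\gamma\in(0,1)$, each of the following questions about a rational reward vector $\mathbf r$ is undecidable.*

1. *Does value iteration from $\mathbf q_0=0$ reach $\mathbf q_*$ in finitely many steps?*
2. *Are its greedy policies eventually constant?*
3. *Do the dual iterates $\mathcal M^tH_0$ converge entrywise, where $H_0$ has uniform rows?*

*Proof:* Take $L=K$ and use the shaping rewards [16]

$$\mathbf r_{(sa)}=-\mathbf f_{(s)}+\gamma P_{(sa,:)}\mathbf f .$$

Since no transition enters state $+$, we may change $\mathbf f_{(+)}$ without affecting (7) or (8). Choose it so that the entries of $\mathbf r$ sum to zero. Then $H_0\mathbf r=0$, so the primal and dual iterations use the same policies.

The vector with entries $-\mathbf f_{(s)}$ solves the Bellman optimality equation, so it is $\mathbf q_*$. Induction from $\mathbf q_1=\mathbf r$ gives $\mathbf q_{t+1}=\mathbf q_*+\gamma^{t+1}P\mathcal B^t\mathbf f$. By (8),

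$$(\mathbf q_{t+1})_{(sa)}=-\mathbf f_{(s)}+(\gamma/K)^{t+1}\big(\omega_{t+1}+\mathbf u_{sa}^\top\mathbf x_t\big). \tag{9}$$

If the machine halts, then $\mathbf x_T=0$ and $\omega_{T+1}=0$, so $\mathbf q_{T+1}=\mathbf q_*$. The greedy policy is constant from then on, and $H_t$ converges by Lemma 1.

If the machine does not halt, it makes infinitely many sweeps. By (3) and (9), action $0$ is strictly preferred at state $b$ at the first tick of each sweep, where $n\ge5$. Action $1$ is strictly preferred at the last tick, where $n=1$. So the greedy policy changes infinitely often, and in particular $\mathbf q_t$ never reaches the fixed point. State $b$ is entered with positive probability, so $P\Pi_t$ also changes infinitely often. By Lemma 1, $H_t$ does not converge.

Each of the three questions is therefore equivalent to halting. ∎

The problem of [5] is phrased in terms of reachability probabilities. To obtain that form, choose a small rational $\epsilon>0$. From $(sa)$, follow $P$ with probability $\gamma$, enter a target with probability $(1-\gamma)/2+\epsilon\mathbf r_{(sa)}$, and otherwise enter a sink. Started at the constant vector $1/2$, the Bellman iterates of this model are $1/2+\epsilon\max_a(\mathbf q_t)_{(sa)}$. They reach their fixed point exactly when the machine halts.

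Every policy is optimal in the MDP of Theorem 1. Some ties are needed for questions 2 and 3, because with unique optimal actions the greedy policy settles and Lemma 1 applies. The dual update can also be repaired by ignoring differences that vanish quickly.

**Proposition 1** *Suppose that in (1) the policy $\Pi_t$ selects the first action whose value under $\mathbf q_t$ is within $1/(t+1)$ of the maximum. Then, in every finite discounted MDP, $H_t$ converges to $H_\Pi$ for an optimal policy $\Pi$.*

*Proof:* We have $\|\mathbf q_{t+1}-\mathbf q_*\|_\infty\le\gamma\|\mathbf q_t-\mathbf q_*\|_\infty+\gamma/(t+1)$, so $\mathbf q_t\to\mathbf q_*$. Eventually only optimal actions meet the tolerance. From then on $\mathbf q_{t+1}-\mathbf q_*=\gamma P\Pi_t(\mathbf q_t-\mathbf q_*)$, so the error decays geometrically. Hence eventually every optimal action meets the tolerance, and $\Pi_t$ is constant. ∎

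## 5 DP with other objectives

Theorem 1 concerns particular algorithms. We now show that Lemma 4 also rules out every exact algorithm for several planning problems. The device of drawing a geometric horizon and summing the resulting series is taken from [8].

### 5.1 Announced horizons

A row of $H_\Pi$ is the distribution of the process at a random time that equals $t$ with probability $(1-\gamma)\gamma^t$. Suppose the controller is paid $\mathbf f$ at that time. If the time is hidden, this is ordinary discounted planning and can be solved by linear programming. If it is announced at the start, the optimal value from state $s$ is

$$V_\gamma(s)=(1-\gamma)\sum_{t\ge0}\gamma^t(\mathcal B^t\mathbf f)_{(s)} .$$

**Theorem 2** *Let $\gamma\in(0,1)$ be rational, and construct $P$ and $\mathbf f$ as in Section 4.2 with $L=K/\gamma$. Then*

$$V_\gamma(\pm)=\begin{cases}\pm(1-\gamma)L^{-T}&\text{if the machine halts,}\\0&\text{otherwise.}\end{cases}$$

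*Hence, for this fixed two-action $P$, both $V_\gamma(s)>0$ and $V_\gamma(s)\ge0$ are undecidable given $s$ and a rational $\mathbf f\in[-1,1]^S$.*

*Proof:* By (7), $|K^{-t}o_t|\le1$, so $G=\sum_{t\ge0}L^{-t}o_t$ converges absolutely. Lemmas 4 and 5 give

$$o_{t+1}-Ko_t=\mathbf c^\top\mathbf x_t=\omega_{t+1}-L\omega_t .$$

Multiply by $L^{-t}$ and sum over $t\ge0$. The left side sums to $(L-K)G-Lo_0$. The right side telescopes to $-L\omega_0$, because $\omega_t$ is bounded. Since $o_0=\omega_0$ and $L>K$, we get $G=0$. Finally, (8) and $\mathbf f_{(\pm)}=o_0$ give

$$\sum_{t\ge0}\gamma^t(\mathcal B^t\mathbf f)_{(\pm)}=G\pm\sum_{t\ge1}L^{-t}\boldsymbol\eta^\top\mathbf x_{t-1}.$$

The last sum is $L^{-T}$ if the machine halts, and zero otherwise. ∎

In the rest of this section, $P$ and $\mathbf f$ are those of Theorem 2 for $\gamma=1/4$, and $s_0$ is either $+$ or $-$. We write $V=V_{1/4}(s_0)$.

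### 5.2 Nonlinear utilities

Call a finite MDP *episodic* if every policy reaches a terminal state with probability one. We attach integer rewards to transitions, let $R$ be their undiscounted total, and allow policies to depend on the history. A utility $\psi:\mathbb Z\to\mathbb Q$ is *piecewise affine* if

$$\Delta\psi(n)=\psi(n+1)-2\psi(n)+\psi(n-1)$$

vanishes for all but finitely many $n$. Examples are the indicator of $n>0$, the shortfall $\min(n,0)$, and $-|n|$.

**Theorem 3** *Fix a piecewise affine utility $\psi$, and consider finite episodic MDPs with two actions and rewards in $\{-1,0,1\}$. If $\psi$ is affine, then $\sup_\pi\mathbb E^\pi\psi(R)$ is computable in polynomial time. Otherwise there is a rational $\theta$ for which both $\sup_\pi\mathbb E^\pi\psi(R)>\theta$ and $\sup_\pi\mathbb E^\pi\psi(R)\ge\theta$ are undecidable.*

*Proof:* The affine case is the expected total reward problem, which is a linear program [14]. Otherwise choose $n_0$ with $\kappa=\Delta\psi(n_0)\ne0$, and a positive integer $m$ larger than the diameter of the support of $\Delta\psi$. Let $p_s=(1+\operatorname{sgn}(\kappa)\mathbf f_{(s)})/2\in[0,1]$. The MDP first pays $n_0$ and then runs in two phases.

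- In the first phase it repeatedly tosses a fair coin. On heads it pays $m$, and on tails it enters the second phase at $s_0$.
- In the second phase, at state $s$ under action $a$, it again tosses a fair coin. On heads it pays $-m$ and moves according to $P_{(sa,:)}$. On tails it terminates, with a last reward of $+1$ or $-1$ with probability $p_s/2$ each, and $0$ otherwise.

Replacing the larger payments by chains of unit payments puts all rewards in $\{-1,0,1\}$.

Let $U$ and $U'$ be the numbers of heads in the two phases. Under every policy they are independent, and each equals $t$ with probability $2^{-t-1}$. Put $M=n_0+m(U-U')$. Given $U$, $U'$ and the state $s$ at which the run terminates, the expected utility is

$$\psi(M)+\tfrac12\,p_s\,\Delta\psi(M).$$

By the choice of $m$, the second term vanishes unless $U=U'$. Since $\Pr(U=U'=t)=4^{-t-1}$,

$$\mathbb E^\pi\psi(R)=\theta+\frac{|\kappa|}4\sum_{t\ge0}4^{-t-1}\,\mathbb E^\pi\big[\mathbf f_{(s_t)}\mid U=U'=t\big],\qquad \theta=\mathbb E\psi(M)+\frac\kappa{12}.$$

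The number $\theta$ does not depend on the input or the policy. It is rational, because $\Pr(U-U'=d)=2^{-|d|}/3$ and both tails of $\psi$ are affine.

The coins are independent of the transitions under $P$. Conditioned on $U=U'=t$, the path $s_0,\dots,s_t$ is therefore generated by $P$ and some history-dependent policy, so the conditional expectation is at most $(\mathcal B^t\mathbf f)_{(s_0)}$. The controller observes $U$ before the second phase, so one policy attains all these bounds. The optimum is thus $\theta+|\kappa|V/12$, and Theorem 2 applies. ∎

The construction uses rewards of both signs. With nonnegative integer costs, for comparison, the optimal probability of staying within a budget is computable [17].

The *conditional value-at-risk* $\mathrm{CVaR}_\alpha(R)$ is the mean of the lowest $\alpha$-fraction of the distribution of $R$.

**Corollary 1** *Fix a rational $\alpha\in(0,1)$. For the MDPs of Theorem 3, it is undecidable whether $\sup_\pi\mathrm{CVaR}_\alpha(R)$ exceeds a given rational number.*

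*Proof:* Choose a rational $0<\epsilon<\min(\alpha,1-\alpha)$. With probability $\epsilon$ run the MDP built above for $\psi(n)=\min(n,0)$, and otherwise terminate with $R=0$. Every policy has $\Pr(R<0)<\alpha<\Pr(R\le0)$, so $\mathrm{CVaR}_\alpha(R)=\mathbb E\min(R,0)/\alpha$. The optimum is $\epsilon/\alpha$ times the optimum in Theorem 3. ∎

### 5.3 One counter

A *one-counter MDP* [6] is a finite MDP whose transitions also change a counter by $-1$, $0$ or $1$. The counter starts at $1$, the controller sees the whole history, and the process *terminates* if the counter reaches zero.

**Theorem 4** *It is undecidable whether the maximal termination probability of a one-counter MDP is greater than $1/2$, and whether it is at least $1/2$. The same holds for the minimal termination probability. This remains true with two actions and a counter that never increases after its first decrease.*

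*Proof:* Let $p_s=(1+\mathbf f_{(s)})/2$. In the first phase, toss a fair coin repeatedly, incrementing the counter on heads and moving to $s_0$ on tails. In the second phase, at $(sa)$, toss a fair coin. On heads, decrement the counter and move according to $P_{(sa,:)}$. On tails, decrement it with probability $p_s$ and enter a sink where it never changes again.

The second phase starts with counter $t+1$ with probability $2^{-t-1}$. Termination then requires $t$ consecutive heads, after which it occurs with probability $(1+p_{s_t})/2=(3+\mathbf f_{(s_t)})/4$. Optimizing separately for each observed $t$, as in Theorem 3, gives the maximal termination probability

$$\sum_{t\ge0}2^{-2t-1}\,\frac{3+(\mathcal B^t\mathbf f)_{(s_0)}}4=\frac12+\frac V6 .$$

With $p_s=(1-\mathbf f_{(s)})/2$ instead, the minimal termination probability is $1/2-V/6$. Theorem 2, with $s_0=+$ and $s_0=-$, gives all four claims. ∎

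## 6 DP with function approximation

In the tabular case the values $H_t\mathbf r$ converge even when the matrices do not. Under approximation the values themselves can oscillate, which answers the question raised in [1]. The example is a rotating variant of the classical off-policy counterexamples [18].

Let $\hat H(\mathbf w)=\sum_iw_i\Psi_i$, where the $\Psi_i$ are row-stochastic and $\mathbf w$ lies in the probability simplex. We weight state-action pairs uniformly, as in the off-policy gradient formula of [1]. At the current weights $\mathbf w$, the objective is

$$J(\mathbf w')=\tfrac12\big\|\big(\hat H(\mathbf w')-\mathcal M\hat H(\mathbf w)\big)\mathbf r\big\|_2^2 .$$

The update $\mathcal{PM}$ minimizes $J$ over the simplex. The update $\mathcal{GM}$ takes one gradient step from $\mathbf w$, and we enforce its constraints by Euclidean projection.

**Proposition 2** *For every $\gamma\in(0,1)$ there are an MDP and three bases such that the uniform weight vector represents the optimal values exactly, but from every other initial weight vector $\hat H\mathbf r$ fails to converge. This holds for $\mathcal{PM}$, and for $\mathcal{GM}$ with any constant positive step size.*

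*Proof:* The vector $\mathbf y=\mathbf w-\mathbf 1/3$ ranges over an equilateral triangle in the plane orthogonal to $\mathbf 1$. Let its inradius be $\rho$, so that $\|\mathbf y\|\le2\rho$. Let $\Omega$ be a quarter turn of this plane, let $C=(2/\gamma)(I+\Omega)$, and fix an integer $n>8/\gamma^2$.

The MDP has one action. For $i=1,2,3$ it has an absorbing state $i$ and $n$ feeder states that move to $i$, all with reward zero. Two further absorbing states have rewards $+1$ and $-1$, so every vector in $[-1,1]^S$ equals $\Psi\mathbf r$ for some row-stochastic $\Psi$. For small $\epsilon>0$ we can therefore choose the bases so that $\hat H\mathbf r$ is $\epsilon y_i$ at the feeders of $i$, is $\epsilon(C\mathbf y)_i$ at $i$, and is $\pm1$ at the last two states. These values are exact at $\mathbf y=0$.

The target $(\mathcal M\hat H)\mathbf r$ equals $\gamma\epsilon(C\mathbf y)_i$ at state $i$ and at its feeders. Since $C^\top C=(8/\gamma^2)I$, the negative gradient of $J$ within the plane is $n\epsilon^2\mathbf d$, where

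$$\mathbf d=(\mu I+2\Omega)\mathbf y,\qquad \mu=1-\frac{8(1-\gamma)}{n\gamma^2}\in(0,1).$$

The Hessian of $J$ on the plane is a multiple of the identity. Both updates therefore send $\mathbf y$ to the projection of $\mathbf y+\beta\mathbf d$ onto the triangle, for some constant $\beta>0$. This map is continuous, so any limit is a fixed point.

At a fixed point, $\mathbf d^\top\mathbf y'\le\mathbf d^\top\mathbf y$ for all $\mathbf y'$ in the triangle. If $\mathbf y\ne0$, taking $\mathbf y'=\rho\mathbf d/\|\mathbf d\|$ gives the contradiction

$$2\rho\|\mathbf y\|<\rho\|\mathbf d\|\le\mu\|\mathbf y\|^2<2\rho\|\mathbf y\| .$$

So the only possible limit is zero. But $\|\mathbf y+\beta\mathbf d\|\ge\|\mathbf y\|$, and a point outside the triangle projects to its boundary. Hence $\|\mathbf y_{t+1}\|\ge\min(\|\mathbf y_t\|,\rho)$, and a nonzero orbit cannot tend to zero. The values at the feeder states determine $\mathbf y$, so the values do not converge either. ∎

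## 7 Conclusion

Normalization keeps the dual iterates bounded, but it leaves the max-policy update able to simulate any computation. A machine that knows when it will next branch can also cancel the offset that normalization introduces. As a result, convergence of the tabular dual matrices and exact termination of value iteration are undecidable when ties are allowed. So are the exact threshold problems for announced geometric horizons, for one-counter termination and, with integer rewards of both signs, for conditional value-at-risk and every piecewise affine utility that is not affine. These results concern exact answers. They do not prevent the optimal values from being approximated, and we have not tried to minimize the number of states.
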